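# Decoding from a single copy: Privacy amplification with short seeds against bounded quantum adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extraction of a pseudorandom key from a classical $n$-bit source when the adversary holds quantum side information and is limited to circuits of a given size. We define a computational counterpart of the measured smooth min-entropy of Regula and Tomamichel. It is at least as large as both the HILL and the unpredictability entropy, and it obeys a chain rule for quantum leakage. Our main result is an explicit extractor with a seed of $\operatorname{polylog}(n/\delta)$ bits that outputs all but $O(\log(n/\delta))$ bits of this entropy. Its error exceeds the smoothing parameter by at most $\delta$, and the reduction loses a factor $\operatorname{poly}(n/\delta)$ in circuit size. The previously known extractors for quantum unpredictability entropy use at least $n$ seed bits. Our key ingredient is a binary code that can be list decoded from a single copy of the predictor's quantum state. For any fixed $\alpha>0$ it gives a hardcore bit with seed length $O(\log^{1+\alpha}n)$, answering a question of Avidan and Arnon up to the factor $\log^\alpha n$. We also prove two converses. The first holds for all hash functions, with a size overhead exponential in the key length. The second has polynomial overhead and holds for uniformly random linear hashing: up to $O(\log(n/\delta))$ hash bits and an additive error $\delta$, the best distinguishing advantage equals the best probability of decoding the source.

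## I. Introduction

Privacy amplification turns a partially secret string $X$ into a key that looks uniform to an adversary who holds side information $E$. Against unbounded adversaries, the key length is governed by the smooth min-entropy [Ren05]. Regula and Tomamichel [RT26] showed that smoothing the outcome statistics of measurements, instead of the state, leads to nearly matching one-shot bounds in trace distance. Their analysis was developed further in [TRT26, RC26]. Little public randomness is needed for the task, since Trevisan's extractor remains secure against quantum side information [Tre01, DPVR12].

In much of cryptography, $E$ determines $X$, and secrecy rests on the cost of computing it. For classical $E$ this setting is well understood. A source may be indistinguishable from one of high min-entropy, which defines the HILL entropy [HILL99, BSW03]. It may also merely be hard to guess, which defines the unpredictability entropy [HLR07]. In both cases a short seed suffices to extract almost all of the entropy. For unpredictability, the proof turns a distinguisher into a noisy oracle for an encoding of $X$, and recovers $X$ by querying this oracle many times [GL89, Tre01, HLR07].

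Quantum side information obstructs this argument. The oracle needs the state of $E$ to run, only one copy exists, and the first answer may destroy it. The inner product escapes the problem because it can be decoded with one coherent query [CDNT98, AC02]. Avidan and Arnon [AA26] used this fact to extract from quantum unpredictability entropy, with a seed at least as long as the source. They asked for a one-bit extractor that would permit a logarithmic seed [AA26, Sec. II-B]. As they point out, the information-theoretic solution [KT08] relies on a pretty good measurement, which need not be efficient. Rewinding by state repair [CMSZ21] does not apply directly either, because it requires a way to verify the oracle's answers.

The choice of entropy is a second difficulty. The leakage chain rule of Chen et al. for quantum HILL entropy assumes that the prior side information is classical [CCL+17]. The entropies of [AA26, AHRA25] have a fully quantum chain rule, but their smoothing is statistical, so they do not register the gain from a pseudorandom generator. Divergences and entropies built from efficient measurements were studied in [YHK25, YAKH26], and [RT26] proposed extending measured smoothing to bounded distinguishers. We carry out this extension and use it to address both difficulties.

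### 1. Summary of results

Our entropy $H_{\min}^{\varepsilon,s}(X|E)$ is obtained by restricting the dual form of the measured smooth min-entropy to circuits of size $s$. At $s=\infty$ it is the entropy of [RT26]. For finite $s$ it dominates the HILL and unpredictability entropies (Proposition 4) and satisfies a chain rule for quantum leakage (Proposition 5).

Let $\Delta_s$ denote the advantage of size-$s$ circuits in distinguishing an $m$-bit hash of $X$ from uniform, given $E$ and the seed. Theorem 6 is a leftover hash lemma for $\Delta_s$ under bilinear hashing, such as Toeplitz hashing. Our main result, Theorem 10, shortens the seed exponentially. For fixed $\alpha>0$, $m\le n$ and $2^{-n}\le\delta\le 1/2$, it gives a linear hash family with seed length $O(\log^{2+\alpha}(n/\delta)\log n)$ such that

$$
m\le H_{\min}^{\varepsilon,s'}(X|E)-O\Big(\log\frac n\delta\Big)\quad\Longrightarrow\quad\Delta_s\le\varepsilon+\delta,
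\qquad s'=s\cdot\operatorname{poly}(n/\delta).
$$

Up to $\alpha$, this is the seed length of the information-theoretic Trevisan extractor [DPVR12]. The smoothing parameter enters with coefficient one, as in [RT26].

The theorem rests on a single-copy list decoding result (Theorem 8). After guessing $O(\log(n/\delta))$ bits about $x$, the decoder builds from the predictor a collection of observables. Each one is close to $\pm K$ for the same unknown operator $K$, and the signs encode $x$. These observables nearly commute, so all the signs can be read from one copy of the state, with no need to repair it.

Proposition 12 is a converse for arbitrary hash functions. It shows that $H_{\min}^{\varepsilon,s}$ determines the key length, up to logarithmic terms, whenever a factor $2^m$ in circuit size is immaterial. For uniformly random linear hashing, Theorem 13 gives a two-sided characterisation with polynomial overhead. A distinguisher with advantage $\varepsilon$ yields a decoder that recovers all of $X$ from slightly more hash bits with probability at least $\varepsilon-\delta$.

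## II. Preliminaries

### 1. Circuits and hashing

Logarithms are to base two, and scalars denote multiples of the identity. The source is a classical–quantum (CQ) state $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$ with $x\in\{0,1\}^n$ and $n\ge2$. We identify a family of operators $W_x$ on $E$ with $W=\sum_x|x\rangle\langle x|\otimes W_x$.

A circuit consists of arbitrary two-qubit unitary gates, ancillas in the state $|0\rangle$, and a final measurement. Its *size* is the number of gates plus the number of qubits. Classical inputs are used only as controls, and a circuit can generate its own random bits. We use three kinds of measurement.

- A *test* is the effect $0\le T\le1$ with which a circuit accepts.
- An *observable* is an operator $2T-1$, where $T$ is a test. The difference of two tests is an observable of comparable size.
- A *guessing measurement* is a circuit on $E$ that outputs a string $x$ or fails. Its effects satisfy $G_x\ge0$ and $\sum_xG_x\le1$.

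We write $p^s_{\rm guess}(\rho)=\sup_G\operatorname{Tr}G\rho$, where $G$ has size at most $s$.

Consider hash functions $f_y\colon\{0,1\}^n\to\{0,1\}^m$ with a uniform seed $y\in\{0,1\}^d$. A distinguisher is a test $D_{y,z}$ on $E$ with classical inputs $y$ and $z$. Its *advantage operator* is

$$
K_x=\mathbb E_y\big[D_{y,f_y(x)}-\mathbb E_zD_{y,z}\big],\tag{1}
$$

which is an observable on $XE$. The error of privacy amplification is $\Delta_s=\sup_D|\operatorname{Tr}K\rho|$, over distinguishers of size at most $s$. For $s=\infty$ this is the usual average trace distance.

We use three standard operator inequalities. For Hermitian operators, $(\mathbb EA)^2\le\mathbb EA^2$ and $(A+B)^2\le2A^2+2B^2$. For real $c_g$ and $M_g\ge0$ with $\sum_gM_g\le1$, Kadison's inequality gives $(\sum_gc_gM_g)^2\le\sum_gc_g^2M_g$.

### 2. Transforming tests

If a circuit measures an observable $O$, then running it, applying a sign according to the outcome, and running it backwards gives a reflection $\mathsf Z$. It satisfies $\langle0|\mathsf Z|0\rangle=O$, where $|0\rangle$ is the state of the ancillas.

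This allows *Fourier sampling* [CDNT98, AC02]. Given observables $O_y$ with input $y\in\{0,1\}^d$, apply $\mathsf Z$ to a uniform superposition of inputs and measure $y$ in the Hadamard basis. Declare failure unless the ancillas are zero. Outcome $w$ then has effect $\widehat O(w)^2$, where $\widehat O(w)=\mathbb E_y(-1)^{w\cdot y}O_y$.

We also need the following form of quantum signal processing [LC19, GSLW19, MW24].

**Lemma 1.** *Let $O$ be an observable of size $s$, possibly with classical inputs, and let $P$ be a real polynomial of degree at most $N$, where $N\ge1$.*

*(i) If $0\le P\le1$ on $[-1,1]$, then $P(O)$ is a test of size $O(Ns)$.*

*(ii) If $|P|\le1$ on $[-1,1]$, then a circuit of size $O(Ns)$ implements an instrument with outcomes $+$, $-$ and failure, in which outcome $\pm$ has the single Kraus operator $(1\pm P(O))/2$.*

**Proof.** The unitary $\mathsf W=\mathsf Z(2|0\rangle\langle0|-1)$ satisfies $\langle0|\mathsf W^j|0\rangle=\mathsf T_{|j|}(O)$ for all integers $j$, where $\mathsf T_j$ are the Chebyshev polynomials [LC19]. By [MW24], if a complex polynomial $Q$ is bounded by one on the unit circle, then $Q(\mathsf W)$ is the top-left block of a circuit with one extra qubit and $\deg Q$ controlled calls to $\mathsf W$.

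For (i), the Fejér–Riesz theorem gives $Q$ with $|Q(e^{i\theta})|^2=P(\cos\theta)$. Accepting when the extra qubit is zero has effect $\langle0|Q(\mathsf W)^\dagger Q(\mathsf W)|0\rangle=P(O)$.

For (ii), take $Q(z)=z^NP((z+z^{-1})/2)$ and follow it by $\mathsf W^{-N}$. The resulting unitary has $P(O)$ as its all-zero ancilla block. Control it on a qubit in the state $|+\rangle$, measure that qubit in the Hadamard basis, and fail unless the ancillas are zero. ∎

The polynomials will come from Jackson's theorem. An $L$-Lipschitz function $[-1,1]\to[a,b]$ is uniformly within $\eta$ of a polynomial of degree $O(1+L/\eta)$ with values in $[a,b]$. An odd function with values in $[-1,1]$ has an odd approximant of this kind.

For real $r>0$, define $\Phi_r(u)=1-(1-ru/\lceil r\rceil)^{\lceil r\rceil}$. The test $\Phi_r(V)$ is a version of the quantum OR test [HLM17].

**Lemma 2 (Amplification).** *Let $0\le T,V\le1$ satisfy $T\le\beta+\Lambda V$, with $\beta\ge0$ and $\Lambda>0$. For $\eta>0$ and $r=\Lambda/\eta$,*

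$$
T\le(1+\eta)\big(\Phi_r(V)+\beta/\eta\big),\qquad\Phi_r(V)\le rV.
$$

*If $V$ is a test of size $s$, then $\Phi_r(V)$ is a test of size $O(\lceil r\rceil s)$.*

**Proof.** On $[0,1]$ we have $ru/(1+ru)\le\Phi_r(u)\le\min\{1,ru\}$. The function $g(u)=u/(u+\eta)$ is operator monotone, so

$$
T\le(1+\eta)g(T)\le(1+\eta)g(\beta+\Lambda V).
$$

Moreover, $g(\beta+\Lambda u)\le\beta/\eta+g(\Lambda u)$ and $g(\Lambda u)=ru/(1+ru)$. The size bound is Lemma 1(i). ∎

## III. Computational measured smooth min-entropy

### 1. Motivation and definition

The measured smooth min-entropy has the dual form [RT26, App. C]

$$
2^{-H_{\min}^{\varepsilon,\mathbb M,\uparrow}(X|E)}=\sup_{0\le W\le1}\frac{\operatorname{Tr}W\rho-\varepsilon}{\|\sum_xW_x\|_\infty}.\tag{2}
$$

The denominator is the least $L$ such that $W\le LG$ for some guessing measurement $G$. Two measurements are therefore involved. The test $W$ selects an event, and $G$ shows that $X$ can be guessed on this event. We require both to be efficient.

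**Definition 3.** For $\varepsilon\in[0,1)$, the *computational measured smooth min-entropy* $H_{\min}^{\varepsilon,s}(X|E)_\rho$ is the supremum of all $k$ such that

$$
W\le LG\quad\Longrightarrow\quad\operatorname{Tr}W\rho\le\varepsilon+L2^{-k}\tag{3}
$$

for all $L>0$, all tests $W$ on $XE$, and all guessing measurements $G$ on $E$, both of size at most $s$.

This entropy is non-increasing in $s$. It compares with earlier notions as follows.

**Proposition 4.** *For every CQ state $\rho$:*

*(i) $H_{\min}^{\varepsilon,\infty}(X|E)_\rho=H_{\min}^{\varepsilon,\mathbb M,\uparrow}(X|E)_\rho$.*

*(ii) If no test of size $s$ distinguishes $\rho$ from a CQ state $\rho'$ with advantage above $\varepsilon$, then $H_{\min}^{\varepsilon,s}(X|E)_\rho\ge-\log p^s_{\rm guess}(\rho')$.*

*(iii) If a subnormalised CQ state $\rho'$ is within purified distance $\sqrt\varepsilon$ of $\rho$, then for $0<\delta<1-\varepsilon$,*

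$$
H_{\min}^{\varepsilon+\delta,s}(X|E)_\rho\ge-\log p^s_{\rm guess}(\rho')-\log\frac{\varepsilon+\delta}{\delta}.
$$

**Proof.** Part (i) is (2). Let $W\le LG$ and $p=p^s_{\rm guess}(\rho')$, so that $\operatorname{Tr}W\rho'\le Lp$. This gives (ii).

For (iii), choose purifications with $\langle\psi|\psi'\rangle=\sqrt F$, where $F\ge1-\varepsilon$ is the fidelity. Then $\|\psi-\sqrt F\psi'\|^2\le1-F\le\varepsilon$, and so

$$
\operatorname{Tr}W\rho\le\big(\sqrt\varepsilon+\sqrt{Lp}\big)^2\le\varepsilon+\delta+\frac{\varepsilon+\delta}{\delta}Lp.\qquad∎
$$

Part (ii) covers the unpredictability entropy, by taking $\rho'=\rho$. It also covers the relaxed HILL entropy of [CCL+17], by taking $\rho'$ of high min-entropy. Part (iii) covers the smooth entropy of [AA26], with the quadratic gain in the smoothing parameter found in [RT26]. The achievability results below therefore apply to all of these entropies.

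### 2. Leakage chain rule

**Proposition 5.** *Let $\rho_{XEB}$ be classical on $X$, and let $B$ consist of $\ell$ qubits. For $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$,*

$$
H_{\min}^{\varepsilon+\delta,s}(X|EB)\ge H_{\min}^{\varepsilon,s'}(X|E)-2\ell-\log\frac{\varepsilon+\delta}{\delta},
\qquad s'=O\big(\lceil4^\ell\varepsilon/\delta\rceil\,s\big).
$$

**Proof.** Let $W\le LG$ on $XEB$. Feeding both circuits a maximally mixed $B$ gives $\overline W\le L\overline G$ on $XE$. Averaging $W$ over Pauli conjugations of $B$ shows that $W\le4^\ell\,\overline W\otimes1_B$.

Apply Lemma 2 with $\eta=\delta/\varepsilon$ and $r=4^\ell/\eta$. The test $W'=\Phi_r(\overline W)$ satisfies $W\le(1+\eta)W'\otimes1_B$ and $W'\le rL\overline G$. With $k=H_{\min}^{\varepsilon,s'}(X|E)$, we obtain

$$
\operatorname{Tr}W\rho\le(1+\eta)(\varepsilon+rL2^{-k})=\varepsilon+\delta+4^\ell\,\frac{\varepsilon+\delta}{\delta}\,L2^{-k}.\qquad∎
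$$

## IV. Achievability for privacy amplification

Both extraction theorems below bound the square of the advantage operator by an efficient guessing measurement. Controlling the square lets us construct a test to which (3) applies, with no loss in $\varepsilon$.

### 1. Leftover hashing against bounded distinguishers

Following [RT26], a family is *$2^*$-universal* if distinct inputs collide with probability exactly $2^{-m}$. We call it *bilinear* if $f_y(x)$ is $\mathbb F_2$-linear in each of $x$ and $y$. Uniformly random matrices and Toeplitz matrices have both properties.

**Theorem 6 (Computational leftover hash lemma).** *For every bilinear $2^*$-universal family with a $d$-bit seed, every CQ state, $\varepsilon\in[0,1)$ and $\delta\in(0,1/2]$,*

$$
\Delta_s\le\varepsilon+\delta+\frac12\sqrt{(2^m-1)\,2^{-H_{\min}^{\varepsilon,s'}(X|E)}},\qquad s'=s\cdot\operatorname{poly}(nd/\delta).
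$$

For $s=\infty$ and $\delta\to0$, this is the min-entropy bound of [RT26] apart from a factor $1-\varepsilon$ under the root.

**Proof.** Write $u\cdot f_y(x)=(B_ux)\cdot y$ for $u\in\{0,1\}^m$. For $x\ne0$, universality makes the linear map $y\mapsto f_y(x)$ surjective. Hence $B_u$ is injective whenever $u\ne0$.

Fourier sample the observables $O_{y,z}=2D_{y,z}-1$. On outcome $(w,u)$ with $u\ne0$, output the solution of $B_ux=w$, if there is one. This guessing measurement and the advantage operator satisfy

$$
G_x=\sum_{u\ne0}\widehat O(B_ux,u)^2,\qquad 2K_x=\sum_{u\ne0}\widehat O(B_ux,u).
$$

Convexity of the square gives $4K^2\le(2^m-1)G$.

Let $k=H_{\min}^{\varepsilon,s'}(X|E)$ and $\mu_0=\frac14\sqrt{(2^m-1)2^{-k}}$. We may assume $\mu_0\le1/2$, since otherwise the claim is trivial. Put $\mu=\max\{\mu_0,\delta/2\}$ and $g(t)=\min\{1/(4\mu),1/|t|\}$. Choose a polynomial $\tilde g$ of degree $\operatorname{poly}(1/\delta)$ with $g-\delta/2\le\tilde g\le g$ on $[-1,1]$.

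By Lemma 1, $W=K^2\tilde g(K)$ is a test of size at most $s'$. Since $|t|\le\mu+t^2g(t)$, we have

$$
|K|\le\mu+\frac\delta2+W,\qquad W\le\frac{K^2}{4\mu}\le\frac{2^m-1}{16\mu}\,G.
$$

By (3), $|\operatorname{Tr}K\rho|\le\mu+\delta/2+\varepsilon+\mu_0^2/\mu\le\varepsilon+\delta+2\mu_0$. ∎

### 2. Reading many bits from one copy

The preceding proof learns all of $x$ from one Fourier sample, which is possible because the seed is long. With a short seed we must perform many measurements on the same system. The next lemma gives a condition under which this succeeds.

**Lemma 7 (Read-out).** *There is a universal constant $c_0$ with the following property. Let $\delta\in(0,1/2]$, and let $V_1(\omega),\dots,V_J(\omega)$ be observables of size $s$ with a classical input $\omega$. There is a measurement of size $s\cdot\operatorname{poly}(J/\delta)$, with input $\omega$, that outputs $J$ signs or fails.*

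*Suppose that $\omega$ is random, that $K$ is a Hermitian contraction independent of $\omega$, and that signs $\sigma_j(\omega)$ satisfy*

$$
\mathbb E_\omega(\sigma_jV_j-K)^2\le(\delta/J)^{c_0}\qquad\text{for all }j.\tag{4}
$$

*Then the effect $R(\omega)$ of the outcome $(\sigma_1,\dots,\sigma_J)$ satisfies $\mathbb E_\omega R\ge K-\delta$.*

The measurement does not depend on $K$, and the $V_j$ need not be independent. The proof is a hybrid argument in the spirit of [BBBV97].

**Proof.** Jackson's theorem gives an odd polynomial $S$ of degree $N=O(J/\delta^2)$ with $|S|\le1$ on $[-1,1]$ and $S\ge1-\delta/(4J)$ on $[\delta/2,1]$. Let $\phi=(1+S)/2$. Then $0\le\phi\le1$, and $\phi^{2J}\ge1-\delta/4$ on $[\delta/2,1]$. Therefore

$$
\phi(K)^{2J}\ge K-\delta/2.\tag{5}
$$

Apply the instrument of Lemma 1(ii) for $S(V_1),\dots,S(V_J)$ in turn. Because $S$ is odd, the desired outcome has Kraus operator

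$$
A=\phi(\sigma_JV_J)\cdots\phi(\sigma_1V_1).
$$

For a random operator $Z$, define the seminorm $\|Z\|_*=\|\mathbb EZ^\dagger Z\|_\infty^{1/2}$. It does not increase when $Z$ is multiplied on the left by a random contraction, or on the right by a deterministic contraction.

Let $\lambda=(\delta/J)^{c_0/2}$ and $V=\sigma_jV_j$, so that $\|V-K\|_*\le\lambda$. The Chebyshev recurrence gives, by induction on $i\ge1$,

$$
\mathsf T_i(V)-\mathsf T_i(K)=\mathsf U_{i-1}(V)(V-K)+2\sum_{l=1}^{i-1}\mathsf U_{i-1-l}(V)\,(V-K)\,\mathsf T_l(K),
$$

where the polynomials of the second kind obey $|\mathsf U_l|\le l+1$ on $[-1,1]$. Every factor to the right of $V-K$ is deterministic, so $\|\mathsf T_i(V)-\mathsf T_i(K)\|_*\le i^2\lambda$. The Chebyshev coefficients of $\phi$ have modulus at most two, and hence $\|\phi(V)-\phi(K)\|_*\le2N^3\lambda$.

Next, telescope with the deterministic factors on the right:

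$$
A-\phi(K)^J=\sum_{j=1}^J\phi(\sigma_JV_J)\cdots\phi(\sigma_{j+1}V_{j+1})\,\big[\phi(\sigma_jV_j)-\phi(K)\big]\,\phi(K)^{j-1}.
$$

Thus $\|A-\phi(K)^J\|_*\le2JN^3\lambda$, which is at most $\delta/4$ for large enough $c_0$. For every unit vector $\psi$ it follows that

$$
\mathbb E\|A\psi\|^2\ge\|\phi(K)^J\psi\|^2-\delta/2.
$$

Together with (5), this proves the claim. ∎

### 3. Single-copy list decoding

**Theorem 8.** *Fix $\alpha>0$. For every $n\ge2$ and integer $\kappa\ge\log n$, there is a function*

$$
e\colon\{0,1\}^n\times\{0,1\}^{d_0}\to\{0,1\},\qquad d_0=O(\kappa^{1+\alpha}),
$$

*linear in its first argument and computable in time $\operatorname{poly}(n\kappa)$, with the following property. For every $\delta\in[2^{-\kappa},1/2]$ and every observable $O_y$ of size $s$ with input $y$, there is a guessing measurement of size at most $\Lambda s$ such that*

$$
\Big(\mathbb E_y(-1)^{e(x,y)}O_y\Big)^2\le\delta+\Lambda G_x\quad\text{for all }x,
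\qquad\Lambda=(n\kappa/\delta)^{O(1)}.\tag{6}
$$

*The implicit constants depend only on $\alpha$. The guessing circuit is a fixed procedure that uses the circuit of $O_y$ as a subroutine.*

We first work over large alphabets. An *encoding* is a function $C(x,y)$ of a message $x$ and a uniform seed $y$, and we call its values *symbols*. A *predictor* takes $y$ as input and measures $E$, outputting a symbol $g$ with effect $M^y_g$ or failing.

We say that $C$ is *$(\delta,\Lambda)$-decodable* if a fixed procedure, using any predictor of size $s$ as a subroutine, implements a guessing measurement of size at most $\Lambda s$ with

$$
M_x:=\mathbb E_yM^y_{C(x,y)}\le\delta+\Lambda G_x\qquad\text{for all }x.
$$

The subroutine may be inverted and controlled, and any additional classical inputs are passed through to it.

This notion composes. Suppose that $C_1$ is $(\delta_1,\Lambda_1)$-decodable, and that its symbols are encoded by a $(\delta_2,\Lambda_2)$-decodable $C_2$ with an independent seed. For each seed of $C_1$, decoding $C_2$ gives a predictor for $C_1$. The composition is therefore

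$$
(\delta_2+\Lambda_2\delta_1,\ \Lambda_1\Lambda_2)\text{-decodable}.\tag{7}
$$

Our basic encoding restricts a polynomial to a random curve. Fix integers $v,b\ge1$ and put $q=2^b$. Use the bits of $x$ as the coefficients of $n$ distinct monomials in $v$ variables, with individual degrees below $\lceil n^{1/v}\rceil$. This defines a polynomial $p_x$ over $\mathbb F_q$ of total degree at most $h=v(\lceil n^{1/v}\rceil-1)$.

In the *curve encoding*, the seed is a polynomial map $\gamma\colon\mathbb F_q\to\mathbb F_q^v$ of degree at most three. The symbol is the univariate polynomial $p_x\circ\gamma$, of degree at most $3h$. The seed has $4vb$ bits, and the symbol has $(3h+1)b\le4vb\,n^{1/v}$ bits.

**Lemma 9.** *There is a universal constant $c_1$ such that the curve encoding is $(\delta,\Lambda)$-decodable whenever $\delta\in(0,1/2]$ and $\Lambda:=(nvb/\delta)^{c_1}\le2^b$.*

The decoder guesses information about $p_x$ at one random point and uses it to reject wrong answers. This idea is due to Sudan, Trevisan and Vadhan [STV01]. Sampling properties of the underlying geometry are also applied to operators in the analysis of low-degree tests against entangled provers [IV12].

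**Proof.** *The decoder.* Let $N=n+\lceil\log(2/\delta)\rceil$ and $\ell=\lfloor\log\Lambda\rfloor$. Choose the following uniformly and independently:

- a parameter $t\in\mathbb F_q$ and points $u_0,\dots,u_N\in\mathbb F_q^v$;
- an $\mathbb F_2$-linear map $\tau\colon\mathbb F_q\to\{0,1\}^\ell$;
- a guess $a\in\{0,1\}^\ell$ for $\tau(p_x(u_0))$.

For $1\le j\le N$ and $1\le i\le b$, define

$$
V_{j,i}=\mathbb E_\gamma\Big[\sum_{g\,:\,\tau(g(t))=a}(-1)^{g(t+1)_i}M^\gamma_g\ \Big|\ \gamma(t)=u_0,\ \gamma(t+1)=u_j\Big],\tag{8}
$$

where the subscript $i$ selects a bit of a field element.

Each $V_{j,i}$ is an observable of size $s+\operatorname{poly}(nvb)$. To measure it, sample the two leading coefficients of $\gamma$, solve for the other two, and run the predictor. Output the indicated sign if the answer passes the check, and a random sign otherwise.

The decoder applies Lemma 7 to these $J=Nb$ observables, with error $\delta/2$. It interprets the signs as the bits of $p_x(u_1),\dots,p_x(u_N)$, and solves the resulting linear system for $x$.

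Fix $x$, and condition on the guess $a$ being correct. This has probability $2^{-\ell}$ and does not change the distribution of the other choices. We verify (4) for $K=M_x$ and $\sigma_{j,i}=(-1)^{p_x(u_j)_i}$. For each $j$, drawing $\gamma$ as in (8) makes $\gamma$, $t$ and $\tau$ independent and uniform.

*The correct answer.* The polynomial $g=p_x\circ\gamma$ always passes the check. Put $F(\gamma)=M^\gamma_{p_x\circ\gamma}$. Its contribution to $\sigma_{j,i}V_{j,i}-M_x$ is

$$
F_t=\mathbb E[F\mid\gamma(t),\gamma(t+1)]-M_x.
$$

The sets $\{t,t+1\}$ partition $\mathbb F_q$ into $q/2$ pairs. A random cubic curve takes independent values at any four distinct parameters. Hence the $F_t$ belonging to different pairs are independent, and they have mean zero. They also satisfy $\mathbb E_\gamma F_t(F-M_x)=\mathbb E_\gamma F_t^2$.

Expanding the inequality $\mathbb E_\gamma(F-M_x-\sum_{\rm pairs}F_t)^2\ge0$ now gives

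$$
\sum_{\rm pairs}\mathbb E_\gamma F_t^2\le\mathbb E_\gamma(F-M_x)^2\le1.
$$

Thus $\mathbb E_{t,\gamma}F_t^2\le2/q$.

*The wrong answers.* Let $Z$ be the contribution of all $g\ne p_x\circ\gamma$. Such a polynomial agrees with $p_x\circ\gamma$ at no more than $3h$ parameters. Over the choice of $t$ and $\tau$, it therefore passes the check with probability at most $3h/q+2^{-\ell}$. Convexity of the square and Kadison's inequality give

$$
\mathbb EZ^2\le\mathbb E_\gamma\sum_{g\ne p_x\circ\gamma}\Pr_{t,\tau}[g\text{ passes}]\,M^\gamma_g\le\frac{3h}{q}+2^{-\ell}.
$$

*Conclusion.* Combining the two contributions, and using $q\ge\Lambda$,

$$
\mathbb E(\sigma_{j,i}V_{j,i}-M_x)^2\le\frac{4+6h}{q}+2^{1-\ell}\le\frac{8+6h}{\Lambda}.
$$

For large enough $c_1$ this is at most $(\delta/2J)^{c_0}$. By Lemma 7, the effect of reading all the signs correctly is at least $M_x-\delta/2$ on average.

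A nonzero polynomial of degree at most $h$ vanishes at a random point with probability at most $h/q\le1/2$. The map $x\mapsto(p_x(u_j))_{j=1}^N$ is therefore injective, except with probability $2^{n-N}\le\delta/2$. Removing the conditioning on $a$ gives $2^\ell G_x\ge M_x-\delta$.

Finally, the decoder has size $s\cdot\operatorname{poly}(nvb/\delta)$. This polynomial does not depend on $c_1$, because $\ell\le b$. The size is thus at most $\Lambda s$ for large enough $c_1$. ∎

It remains to shorten the symbols. We do so by recursion, as in the composition of probabilistically checkable proofs [AS98].

**Proof of Theorem 8.** Let $\nu=\lceil1/\alpha\rceil$, $v=\lceil\kappa^{1/\nu}\rceil+1$ and $b=b_0\kappa$, where the integer $b_0$ will depend only on $\nu$. Let $C$ be the composition of $\nu$ curve encodings with these parameters. Write $n_1=n$, and let $n_{j+1}$ be the symbol length at level $j$.

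We have $n_{j+1}\le4vb\,n_j^{1/v}$ and $v\ge2$, so induction gives $n_j\le(4vb)^2n^{1/v^{j-1}}$. Since $v^\nu\ge\kappa\ge\log n$ and $b\le b_0v^\nu$,

$$
n_{\nu+1}\le4vb\,(4vb)^{2/v}\,n^{1/v^\nu}=O(vb).
$$

The seed and the symbol of $C$ therefore both have $O(\kappa^{1+\alpha})$ bits.

Choose the decoding parameters from the innermost level outwards:

$$
\delta_\nu=\delta/\nu,\qquad\Lambda_j=(n_jvb/\delta_j)^{c_1},\qquad\delta_{j-1}=\delta_j/\Lambda_j.
$$

With $N=(4vb)^3n$, we have $N/\delta_{j-1}\le(N/\delta_j)^{c_1+1}$. Consequently,

$$
\prod_{j=1}^\nu\Lambda_j=\frac{\delta_\nu}{\delta_0}\le(\nu N/\delta)^{(c_1+1)^\nu}.
$$

The logarithm of the right-hand side is $O(\kappa+\log b_0)$, uniformly in $\delta\ge2^{-\kappa}$. For large enough $b_0$ it is at most $b$, so Lemma 9 applies at every level. By (7), $C$ is $(\delta,\prod_j\Lambda_j)$-decodable, and $\prod_j\Lambda_j=(n\kappa/\delta)^{O(1)}$.

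Define $e(x,(y,w))=w\cdot C(x,y)$. Given observables $O_{y,w}$, Fourier sampling over $w$ is a predictor for $C$ with effects $M^y_g=\widehat O_y(g)^2$. Then

$$
\Big(\mathbb E_{y,w}(-1)^{w\cdot C(x,y)}O_{y,w}\Big)^2=\Big(\mathbb E_y\widehat O_y(C(x,y))\Big)^2\le\mathbb E_yM^y_{C(x,y)},
$$

and (6) follows from the decodability of $C$. ∎

### 4. Extraction with a short seed

We now insert this code into Trevisan's construction [Tre01].

**Theorem 10.** *Fix $\alpha>0$. There is a constant $c$ such that the following holds for all integers $1\le m\le n$ and $\log n\le\kappa\le n$.*

*There is a family of linear hash functions $\{0,1\}^n\to\{0,1\}^m$, computable in time $\operatorname{poly}(n)$, with seed length $O(\kappa^{2+\alpha}\log n)$. For every CQ state, every $s$, $\varepsilon\in[0,1)$ and $\delta\in[2^{-\kappa},1/2]$, it achieves $\Delta_s\le\varepsilon+\delta$ whenever*

$$
m\le H_{\min}^{\varepsilon,s'}(X|E)-c\log\frac n\delta,\qquad s'=s\,(n/\delta)^c.\tag{9}
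$$

*For $2\le\theta\le n/m$, there is also such a family with seed length $O(\kappa^{2+\alpha}/\log\theta)$, for which $m$ is replaced by $\theta m$ in (9).*

**Proof.** Take $e$ from Theorem 8 with parameters $\alpha/2$ and $6\kappa+10$. We use the weak designs of [RRV02]. These are sets $S_1,\dots,S_m\subseteq\{1,\dots,d\}$ of size $d_0$, constructible in time $\operatorname{poly}(md)$, such that

$$
\sum_{j<i}2^{|S_i\cap S_j|}\le\theta m\qquad\text{for all }i.
$$

They exist with $d=O(d_0^2\log2m)$ for $\theta=1$, and with $d=d_0\lceil d_0/\ln\theta\rceil$ for $\theta>1$. Define the $i$th bit of $f_y(x)$ to be $e_i=e(x,y|_{S_i})$. The stated seed lengths follow.

Fix a distinguisher. Replacing the output bits by uniform bits one at a time rewrites (1) as

$$
K_x=\sum_{i=1}^m\mathbb E_{y,z}\,(-1)^{e_i+z_i}\,D_{y,(e_1,\dots,e_{i-1},z_i,\dots,z_m)}.\tag{10}
$$

Split $y$ into $u=y|_{S_i}$ and the remaining bits $w$. For fixed $x$, $i$ and $w$, each $e_j$ with $j<i$ depends on at most $|S_i\cap S_j|$ bits of $u$. Their truth tables form a string $a(x,i,w)$, which we pad to length $\lfloor\theta m\rfloor$.

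For an arbitrary string $a$ of this length, read as tables $a_1,\dots,a_{i-1}$, define the observable

$$
O^{i,w,a}_u=\mathbb E_z\,(-1)^{z_i}\,D_{y,(a_1(u),\dots,a_{i-1}(u),z_i,\dots,z_m)}.
$$

With $i$ uniform, (10) becomes

$$
K_x=m\,\mathbb E_{i,w}\mathbb E_u(-1)^{e(x,u)}O_u^{i,w,a(x,i,w)}.
$$

Let $\mu=\delta^2/64$. Apply Theorem 8 with error $4\mu^2/m^2\ge2^{-6\kappa-10}$, passing $(i,w,a)$ through as a classical input. Call the resulting guessing measurement $G^{i,w,a}$, and put

$$
V_x=\mathbb E_{i,w}\,G_x^{i,w,a(x,i,w)},\qquad G_x=\mathbb E_{i,w,a}\,G_x^{i,w,a}.
$$

The operator $V$ is a test on $XE$, because the tables can be computed from $x$. The operator $G$ is the guessing measurement that chooses the tables at random. Both have size $s\cdot\operatorname{poly}(n/\delta)$, and $V\le2^{\theta m}G$.

Convexity of the square and (6) give $K^2\le4\mu^2+m^2\Lambda V$. Therefore

$$
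|K|\le\mu+\frac{K^2}{4\mu}\le2\mu+\frac{m^2\Lambda}{4\mu}\,V.
$$

Apply Lemma 2 with $T=|K|$ and $\eta=\delta/4$. It gives a test $W=\Phi_r(V)$, with $r=\operatorname{poly}(n/\delta)$, such that

$$
|K|\le W+\eta+\frac{4\mu}{\eta}=W+\frac\delta2,\qquad W\le r\,2^{\theta m}G.
$$

For large enough $c$, both $W$ and $G$ have size at most $s'$, and $c\log(n/\delta)\ge\log(2r/\delta)$. Definition 3 and (9) then yield

$$
|\operatorname{Tr}K\rho|\le\varepsilon+r\,2^{\theta m-H_{\min}^{\varepsilon,s'}(X|E)}+\frac\delta2\le\varepsilon+\delta.\qquad∎
$$

The hash family depends on $\kappa$, whereas the cost of the reduction depends on the accuracy $\delta$ actually required. A single family therefore achieves negligible error from polynomial hardness.

**Corollary 11.** *Fix $\alpha>0$ and a sequence of CQ states in which $E$ has $\operatorname{poly}(n)$ qubits. The following can be extracted in polynomial time, with negligible error against all polynomial-size circuits.*

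*(i) If every polynomial-size circuit family guesses $X$ with negligible probability: one bit, with seed length $O(\log^{1+\alpha}n)$.*

*(ii) If every such family guesses $X$ with probability at most $2^{-k}$ for all large $n$: $k-\omega(\log n)$ bits, with seed length $O(\log^{3+\alpha}n)$.*

*(iii) If in addition $k=n^{\Omega(1)}$: $\lfloor k^{0.99}\rfloor$ bits, with seed length $O(\log^{1+\alpha}n)$.*

**Proof.** Take $\kappa=\lceil\log n\log\log n\rceil$, and use $\alpha/2$ in place of $\alpha$.

For (i), suppose that a distinguisher has inverse-polynomial advantage $\beta$. Applying (6) to $O_y=D_{y,0}-D_{y,1}$ gives

$$
4\beta^2\le4\operatorname{Tr}K^2\rho\le\delta+\Lambda\operatorname{Tr}G\rho.
$$

With $\delta=\beta^2$, we obtain a polynomial-size circuit that guesses $X$ with inverse-polynomial probability.

Parts (ii) and (iii) follow from Theorem 10 with $\varepsilon=0$ and Proposition 4(ii), taking $\theta=k^{0.01}/2$ in (iii). ∎

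**Remark.** The reductions in this section act on $E$ only by running the distinguisher forwards and backwards. Any quantum advice held by the distinguisher can be included in $E$, and one copy of it suffices.

## V. Converse bounds for privacy amplification

### 1. One-shot converse

**Proposition 12.** *Let $f_y$ be any hash family with $m$ output bits that is computed by a circuit of size $s_f$. Let $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. There is a universal constant $c$ such that, if $\Delta_{s'}\le\varepsilon$ for $s'=c\,2^m(s+s_f)$, then*

$$
m\le H_{\min}^{\varepsilon+\delta,s}(X|E)+\log\frac{\varepsilon+\delta}{\delta}.
$$

**Proof.** Put $\eta=\delta/\varepsilon$ and $k=m-\log(1+1/\eta)$. If the claim fails, there are $W\le LG$ of size at most $s$ with

$$
\operatorname{Tr}W\rho>(1+\eta)\varepsilon+L2^{-k}.
$$

In particular $L<2^k$, so $r=L/\eta<2^m$.

Define the tests $V_{y,z}=\sum_{x:f_y(x)=z}G_x$ and $D_{y,z}=\Phi_r(V_{y,z})$. The latter has size at most $s'$. Since $W_x\le LV_{y,f_y(x)}$, Lemma 2 shows that $D$ accepts the true hash value with probability at least

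$$
\frac{\operatorname{Tr}W\rho}{1+\eta}>\varepsilon+\frac{L2^{-k}}{1+\eta}=\varepsilon+r2^{-m}.
$$

Since $\sum_zD_{y,z}\le r$, it accepts a uniform value with probability at most $r2^{-m}$. This contradicts $\Delta_{s'}\le\varepsilon$. ∎

For $s=\infty$, this bound has the same additive term as the converse of [RT26], although the latter is stated for the smaller entropy $H_{\min}^{\varepsilon+\delta,\mathbb M,\downarrow}$. For finite $s$, the overhead cannot be made polynomial in general if quantum-secure pseudorandom generators exist. Such a generator is a hash function whose output is much longer than its input.

### 2. Distinguishing and decoding under random linear hashing

For uniformly random linear maps, a tight statement holds with polynomial overhead. Let $A$ be a uniform $m\times n$ binary matrix, and write $\Delta_s(m)$ for the error of the family $x\mapsto Ax$. Let $P_s(m)$ be the best probability with which a circuit of size $s$ outputs $X$, given $A$, $AX$ and $E$.

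**Theorem 13.** *There is a universal constant $c$ such that, for every CQ state, $1\le m\le n$ and $\delta\in(0,1/2]$,*

$$
\Delta_s(m)\le P_{s'}(m+\ell)+\delta,\qquad P_s(m)\le\Delta_{s'}(m+\ell)+\delta,
$$

*where $\ell=\lceil c\log(n/\delta)\rceil$ and $s'=s\,(n/\delta)^c$.*

The reduction follows the pattern of classical search-to-decision reductions [IN96, MM11]. Lemma 7 makes it work on a single copy and preserves the success probability.

**Proof.** For the second inequality, decode from the first $m$ hash bits and check the result against the other $\ell$ bits. A uniform string passes with probability at most $2^{-\ell}\le\delta$.

For the first inequality, regard a distinguisher $D$ as a function of the $m\times(n+1)$ matrix $(A\,|\,z)$. Let $m'=m+\ell+1$. For a matrix $Y$ with $m'$ rows, define the test

$$
\overline D(Y)=\mathbb E_\Gamma\,D\big((\Gamma Y)_{\le m}\big).
$$

Here $\Gamma$ is uniform in $\mathrm{GL}_{m'}(\mathbb F_2)$, and the subscript keeps the first $m$ rows.

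*A variance bound.* We claim that if the rows of $Y$ are independent and uniform in some subspace, then

$$
\mathbb E\big(\overline D(Y)-\mathbb ED(Y_{\le m})\big)^2\le2^{m-m'}.\tag{11}
$$

Choose coordinates on the subspace and put $F(Y)=D(Y_{\le m})$. Its Fourier coefficient $\widehat F(\Xi)$ vanishes unless the last $m'-m$ rows of $\Xi$ are zero. The corresponding coefficient of $\overline D$ is $\mathbb E_\Gamma\widehat F(\Gamma\Xi)$.

If $\Xi\ne0$, some column of $\Gamma\Xi$ is a uniform nonzero vector. Hence $\widehat F(\Gamma\Xi)\ne0$ with probability at most $2^{m-m'}$, and convexity gives

$$
\big(\mathbb E_\Gamma\widehat F(\Gamma\Xi)\big)^2\le2^{m-m'}\,\mathbb E_\Gamma\widehat F(\Gamma\Xi)^2.
$$

Summing over $\Xi\ne0$ and applying Parseval's identity proves (11).

*The decoder.* Given $(A\,|\,Ax)$ with $m+\ell$ rows, choose $J=n+\lceil\log(2/\delta)\rceil$ uniform vectors $r_j\in\{0,1\}^n$. Let $Y_{j,\beta}$ be the input matrix with the row $(r_j\,|\,\beta)$ appended, and set

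$$
V_j=\overline D(Y_{j,0})-\overline D(Y_{j,1}).
$$

Fix $x$ and write $\xi=(x,1)$. If $\beta=r_j\cdot x$, the rows of $Y_{j,\beta}$ are independent and uniform in $\xi^\perp$. By (11), $\overline D(Y_{j,\beta})$ then approximates the first term of (1) with mean square error at most $2^{m-m'}$.

For the other value of $\beta$, the matrix $\Gamma Y_{j,\beta}$ is uniform subject to $Y\xi\ne0$, an event of probability at least $1/2$. Since $\overline D$ is invariant under $\Gamma$, it approximates the second term of (1) with mean square error at most $2\cdot2^{m-m'}$. Together,

$$
\mathbb E\big((-1)^{r_j\cdot x}V_j-K_x\big)^2\le6\cdot2^{m-m'}=3\cdot2^{-\ell}.
$$

For large enough $c$, Lemma 7 applies with error $\delta/2$. All the parities $r_j\cdot x$ are then read correctly with average effect at least $K_x-\delta/2$. They determine $x$ except with probability $\delta/2$. The decoder thus succeeds with probability at least $\operatorname{Tr}K\rho-\delta$. If $\operatorname{Tr}K\rho$ is negative, replace $D$ by $1-D$. ∎

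## VI. Discussion

Measured smoothing extends to bounded quantum adversaries together with its main tools: a leakage chain rule, a leftover hash lemma, and an extractor that obtains nearly all of the entropy from a polylogarithmic seed. In particular, the impossibility of copying the side information does not force the seed to be long.

Several questions remain open. Our one-bit extractor needs $O(\log^{1+\alpha}n)$ seed bits rather than $O(\log n)$. Removing $\alpha$ would require a different recursion, because each level multiplies the exponent of the reduction by a constant. For the same reason, Theorem 10 is an asymptotic result, and its constants are not suited to practical block lengths.

We also use the geometry of the code in an essential way. We have not shown that Trevisan's extractor is computationally secure with its usual Reed–Solomon–Hadamard code, or that the theorem of König and Terhal [KT08] has an efficient version for every efficiently list-decodable code. Finally, it would be useful to extend Definition 3 and Theorem 13 from classical sources to decoupling, where the fully quantum entropy of [AHRA25] is a natural starting point.
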